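# Multiplicative bias correction for asymmetric kernel density estimators without positivity or truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2018) expanded the mean integrated squared error (MISE) of asymmetric kernel density estimators on $[0,\infty)^d$ after the multiplicative bias correction of Jones et al. (1995). Their integral is truncated to a cube on which the density is positive, and their rate $n^{-8/(d+8)}$ requires $d<8$. This paper treats the untruncated MISE in every dimension and lets the density vanish. We assume that the density has Hölder continuous fourth derivatives and decays polynomially together with its derivatives. The smoothing parameter is a suitable power of $n$, and the constant added to the denominator is zero or sufficiently small. For a class of product kernels that includes the gamma kernel, we give necessary and sufficient conditions for the two-term expansion of the MISE and for the rate $n^{-8/(d+8)}$. The conditions involve the tail of the score function; finiteness of the coefficients of the expansion is not enough. Under the same assumptions the rate $n^{-5/(d+5)}$ is always attainable, and for some densities it cannot be improved.

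**Keywords:** asymmetric kernel; multiplicative bias correction; mean integrated squared error; zeros of a density; maxiset.

## 1. Introduction

For nonnegative data, a kernel density estimator (KDE) with a symmetric kernel is generally inconsistent at the boundary. The gamma KDE of Chen (2000) and its successors avoid this by using kernels that live on the half-line and change shape with the point of estimation. Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal S=[0,\infty)^d$. Given densities $p(\cdot;y)$, $y\ge0$, on $(0,\infty)$ and a smoothing parameter $\beta>0$, the product-type asymmetric KDE is

$$\widetilde f_\beta(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad K_x(s)=\prod_{j=1}^d\frac1\beta\,p\Big(\frac{s_j}\beta;\frac{x_j}\beta\Big).\tag{1}$$

For smooth $f$, its bias is of order $\beta$ and its integrated variance is of order $V_n=n^{-1}\beta^{-d/2}$. This leads to the MISE rate $n^{-4/(d+4)}$. Ouimet (2026) proved that the gamma KDE is not minimax beyond smoothness two, so a correction is needed to exploit further derivatives.

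### 1.1. Additive bias reduction

One can cancel the leading bias by combining estimators with different smoothing parameters (Schucany and Sommers (1977)). For asymmetric kernels, see Igarashi and Kakizawa (2015), and Igarashi and Kakizawa (2020) for corrections of higher order. Additive corrections are linear in the empirical distribution, so zeros of $f$ do not affect their analysis. They can, however, take negative values.

### 1.2. Nonnegative bias reductions

The corrections of Terrell and Scott (1980) and Jones et al. (1995) preserve nonnegativity. We study the second, called the JLN-type:

$$\widetilde f_{\beta,JLN}(x)=\{\widetilde f_\beta(x)+\epsilon\}\,\frac1n\sum_{i=1}^n\frac{K_x(X_i)}{\widetilde f_\beta(X_i)+\epsilon},\qquad\epsilon\ge0.\tag{2}$$

The original proposal has $\epsilon=0$. Hirukawa (2010), Hirukawa and Sakudo (2014), and Funke and Kawka (2015) applied it to asymmetric kernels.

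The closest earlier work is Igarashi and Kakizawa (2018), hereafter IK. They took $\epsilon>0$, bounded the stochastic remainder, and showed that the correction multiplies the variance by
$$\lambda_d=4-4(2/3)^{d/2}+2^{-d/2}.$$
Let $\zeta_1$ be the mean of $p(\cdot;0)$, and put

$$L=\sum_{j=1}^d\Big(\zeta_1\partial_j+\frac{x_j}2\partial_j^2\Big),\qquad B=-f\,L\Big(\frac{Lf}f\Big),\qquad\mathcal V=\lambda_d\int\frac{f(x)}{\prod_j(2\sqrt{\pi x_j})}\,dx.$$

IK proved

$$MISE[\widetilde f_{\beta,JLN}]=\beta^4\int B^2+\mathcal V\,V_n+o(\beta^4+V_n)\tag{3}$$

with all integrals restricted to a bounded cube. They assume that $f$ is bounded away from zero near the cube, and that kernel tails weighted by powers of $1/f$ are negligible. They also need $n\beta^d\to\infty$, which excludes the optimal $\beta\propto n^{-2/(d+8)}$ when $d\ge8$.

### 1.3. Overview of the paper

We determine when (3) holds on all of $\mathcal S$. Assumptions A1–A4 below impose smoothness and decay on $f$, but no lower bound, and they allow $\epsilon=0$ and every $d$. Define

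$$G(x)=\sum_{j=1}^dx_j\Big\{\frac{\partial_jf(x)}{f(x)}\Big\}^2,\qquad\Lambda(a)=\int_{\{aG>1\}}f^2,$$

with $G=B=0$ where $f=0$. Under these assumptions we prove the following.

1. For $\beta\propto n^{-2/(d+8)}$, the untruncated expansion (3) holds with finite coefficients if and only if $B\in L^2$ and $\Lambda(a)=o(a^4)$ as $a\to0$. The rate $n^{-8/(d+8)}$ holds if and only if $B\in L^2$ and $\Lambda(a)=O(a^4)$. Slower polynomial rates are characterized by $\Lambda$ alone (Theorem 3).
2. The MISE is always $O(\beta^{5/2}+V_n)$, and this is sharp in each dimension (Theorem 5).
3. For $d=1$, we find the exact term that replaces $\beta^4\int B^2$ when the failure of (3) is due to finitely many nondegenerate zeros (Proposition 7).

For example, take the gamma kernel and $f(x)=xe^{-x}$. Then $B=-f/2$, and (3) predicts the rate $n^{-8/9}$. The best rate under A4 is in fact $n^{-6/7}$.

Describing all densities at which an estimator attains a given rate is the maxiset approach of Kerkyacharian and Picard (2002). The linear approximation of (2), with limiting kernel $2\phi-\phi*\phi$, comes from Jones et al. (1995) and IK. Our proofs also adapt three classical devices: the covering argument of Devroye and Wagner (1980), a local scale for nonnegative functions as in Fefferman and Phong (1978), and the Taylor argument behind the inequality of Glaeser (1963).

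Section 2 contains the assumptions and main results. Section 3 treats particular kernels and densities. The longer proofs are in the Appendix.

**Notation.** Integrals without a domain are over $\mathcal S$, $\|\cdot\|$ is the $L^2(\mathcal S)$ norm, and $MISE=E\|\widetilde f_{\beta,JLN}-f\|^2$. We write $\langle x\rangle=1+\max_jx_j$, $k$ for a multi-index, and $\phi$ for the standard normal density in any dimension. Positive constants $c,C$ may change between occurrences, but do not depend on $n$ or on the running points and scales. Assertions involving $\beta$ are made for all large $n$.

## 2. JLN-type bias correction

### 2.1. Assumptions

Let $\mu_i(y)=\int_0^\infty(u-y)^ip(u;y)\,du$.

**A1.** There are constants $\zeta_1,\zeta_2,\zeta_3$ such that, uniformly in $y\ge0$,
$$\mu_1=\zeta_1,\quad\mu_2=y+\zeta_2+O((1+y)^{-1}),\quad\mu_3=\zeta_3y+O(1),\quad\mu_4=3y^2+O(1+y).$$

**A2.** For $u>0$ and $y\ge0$:

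- (i) $0<p(u;u)\le C(1+u)^{-1/2}$.
- (ii) $p(u;y)\le C_\ell\,p(u;u)(1+|\sqrt u-\sqrt y|)^{-\ell}$ for every $\ell>0$.
- (iii) $p(u;y)\ge c\,p(u;u)$ if $|\sqrt u-\sqrt y|\le1$ and $u/2\le y\le2u$.
- (iv) $\sqrt y\,p(y+\sqrt y\,z;y)\to\phi(z)$ as $y\to\infty$, locally uniformly in $z$.

**A3.** $f\in C^4(\mathcal S)$, and there are $q>d/2$, $\eta\in(0,1]$ and $C_0$ such that
$$|\partial^kf(x)|\le C_0\langle x\rangle^{-q-|k|/2}\quad(|k|\le4),$$
$$|\partial^kf(x)-\partial^kf(s)|\le C_0|x-s|^\eta\min(\langle x\rangle,\langle s\rangle)^{-q-2-\eta/2}\quad(|k|=4).$$

**A4.** $\beta\propto n^{-\iota}$ with $\iota\in(0,2/d)$, and $\epsilon\ge0$ satisfies $\epsilon^{2-d/q}=o(\beta^4)$.

**Remark 1.** Assumption A1 is the moment condition of IK, normalized to agree with A2(iv). The three kernel families in Examples 1–3 of IK satisfy A1 and A2 (Lemma 6). By A2(i), the estimator (2) is well defined almost surely when $\epsilon=0$. Assumption A3 makes $\mathcal V$ finite. The range of $\iota$ is exactly the range in which both $\beta$ and $V_n$ tend to zero.

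### 2.2. Main results

#### 2.2.1. Bias and variance approximations

We center (2) at a nonrandom function $m_\beta$. It is a localized population version of (2), defined in (A.7). For $r>0$ put

$$\Phi_r(\beta)=\int f^2\min(1,\beta G)^r=r\beta^r\int_\beta^\infty\Lambda(a)a^{-r-1}\,da.\tag{4}$$

**Proposition 1.** *Assume A1–A4. There are a constant $M$ and a function $\tau\ge0$, independent of $n$ and positive exactly where $f$ is positive, such that:*

*(i) $\beta^{-2}\{m_\beta(x)-f(x)\}\to B(x)$ for each $x\in(0,\infty)^d$ with $f(x)>0$;*

*(ii) $\|m_\beta-f-\beta^2B1_{\{\tau>\beta\}}\|^2\le C\Phi_{4+\eta}(\beta)+o(\beta^4)$;*

*(iii) $\beta^4\|B1_{\{\tau>\beta\}}\|^2\le C\{\Phi_4(\beta)+\beta^4\}$;*

*(iv) $|m_\beta-f|\ge f$ on $\{\beta G>M\}$.*

**Proposition 2.** *Assume A1–A4. Then $\widetilde f_{\beta,JLN}=m_\beta+W_n+e_n$, where $EW_n(x)=0$ and*
$$E\|W_n\|^2=\mathcal V\,V_n\{1+o(1)\},\qquad E\|e_n\|^2=o(\beta^4+V_n).$$
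*For each $x\in(0,\infty)^d$ with $f(x)>0$,*
$$EW_n^2(x)\sim V_n\frac{\lambda_df(x)}{\prod_j(2\sqrt{\pi x_j})},\qquad Ee_n^2(x)=o(V_n).$$

#### 2.2.2. MSE

At an interior point with $f(x)>0$, the two propositions give the mean squared error
$$MSE[\widetilde f_{\beta,JLN}(x)]=\beta^4B^2(x)+V_n\frac{\lambda_df(x)}{\prod_j(2\sqrt{\pi x_j})}+o(\beta^4+V_n).$$
This is the formula of IK, now valid when $f$ vanishes elsewhere and when $\epsilon=0$. The next result says when it can be integrated.

#### 2.2.3. MISE

**Theorem 3.** *Assume A1–A4. Orders in $a$ refer to $a\to0$.*

*(i) If $B\in L^2$ and $\Lambda(a)=o(a^4)$, then (3) holds on $\mathcal S$. Conversely, if $B\in L^2$ and (3) holds on $\mathcal S$ for one sequence $(\beta,\epsilon)$ with $\iota\le2/(d+8)$, then $\Lambda(a)=o(a^4)$.*

*(ii) Let $\iota=2/(d+8)$. Then $MISE=O(n^{-8/(d+8)})$ if and only if $B\in L^2$ and $\Lambda(a)=O(a^4)$.*

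*(iii) Let $0<\theta<4$. If $\Lambda(a)=O(a^\theta)$, then $MISE=O(\beta^\theta+V_n)$. If $\Lambda(a)\asymp a^\theta$, then $MISE\asymp\beta^\theta+V_n$. For $\iota=2/(d+2\theta)$, we have $MISE=O(n^{-2\theta/(d+2\theta)})$ if and only if $\Lambda(a)=O(a^\theta)$.*

**Proof.** Proposition 2 and the Cauchy–Schwarz inequality give
$$MISE=\|m_\beta-f\|^2\{1+o(1)\}+\mathcal V\,V_n+o(\beta^4+V_n).\tag{5}$$
Proposition 1(iv) gives
$$\Lambda(\beta/M)\le\int_{\{\beta G>M\}}(m_\beta-f)^2.\tag{6}$$

The function $\Lambda$ is bounded. By (4), for $r>\theta$, a bound $\Lambda(a)=O(a^\theta)$ therefore implies $\Phi_r(\beta)=O(\beta^\theta)$, and likewise with $o$ in place of $O$. If $B\in L^2$, then $B1_{\{\tau>\beta\}}\to B$ in $L^2$. Sufficiency in (i) and (ii) now follows from (5) and Proposition 1(ii). The upper bound in (iii) follows from Proposition 1(ii),(iii), and the lower bound from (6).

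For necessity, note that $\Lambda$ is nondecreasing and that consecutive values of $\beta$ have bounded ratios. It thus suffices to bound $\Lambda$ along the sequence $\beta/M$. In (ii) and (iii), the required bound follows from (5) and (6). In (ii), Proposition 1(i) and Fatou's lemma also give $B\in L^2$.

In (i), we have $V_n=O(\beta^4)$, so (3) and (5) imply $\beta^{-4}\|m_\beta-f\|^2\to\|B\|^2$. Apply Fatou's lemma on $\{G\le t\}$ and subtract. For each fixed $t$,
$$\limsup_{n\to\infty}\beta^{-4}\int_{\{\beta G>M\}}(m_\beta-f)^2\le\int_{\{G>t\}}B^2.$$
Let $t\to\infty$ and use (6). □

**Corollary 4.** *Under A1–A4, if $\int f^2G^4<\infty$, then $B\in L^2$ and (3) holds on $\mathcal S$.*

**Proof.** We have $a^{-4}\Lambda(a)\le\int_{\{aG>1\}}f^2G^4\to0$. Also $\Phi_4(\beta)\le\beta^4\int f^2G^4$, so Proposition 1(iii) and monotone convergence give $B\in L^2$. □

**Theorem 5.** *Under A3, $\Lambda(a)=O(a^{5/2})$. Hence, under A1–A4,*
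$$MISE=O(\beta^{5/2}+V_n),$$
*which is $O(n^{-5/(d+5)})$ for $\iota=2/(d+5)$. For $f(x)\propto(x_1-1)^2\exp(-\sum_jx_j)$, we have $MISE\asymp\beta^{5/2}+V_n$ for every sequence allowed by A4.*

**Proof.** Let $h=\sqrt{da}/2\le1/2$. Fix $j$ and all coordinates except $x_j$. For $t\in\mathbb R$, let $\varphi(t)$ be the value of $f$ at $x_j=t^2$. If $aG>1$, then $h|\varphi'|>\varphi$ for some $j$.

Let $i\ge0$ be an integer. By A3, the first three derivatives of $\varphi$ are bounded on $[i-1,i+2]$ by a positive number $M_i\le C\min_{t\in[i,i+1]}\langle x\rangle^{-q}$. Take $t\in[i,i+1]$ with $h|\varphi'(t)|>\varphi(t)$. Expand $\varphi$ over a step of length $2h$ in its direction of decrease. Since $\varphi\ge0$, at $t$ we obtain
$$\varphi<h|\varphi'|\le2h^2|\varphi''|+\tfrac43h^3M_i<3h^2M_i.$$
Let $\chi$ be the identity function truncated at $\pm3hM_i$. Integration by parts gives
$$\int_i^{i+1}(\varphi'')^21_{\{|\varphi'|<3hM_i\}}\,dt=\big[\chi(\varphi')\varphi''\big]_i^{i+1}-\int_i^{i+1}\chi(\varphi')\varphi'''\,dt\le9hM_i^2.$$
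The last two displays imply
$$\int_i^{i+1}\varphi^21_{\{h|\varphi'|>\varphi\}}\,dt\le Ch^5M_i^2.$$
Use $dx_j=2t\,dt$, sum over $i$, integrate over the other coordinates, and sum over $j$. This yields $\Lambda(a)\le Ch^5\int\langle x\rangle^{-2q}dx=O(a^{5/2})$.

For the stated density, $G\ge c(x_1-1)^{-2}$ near $x_1=1$, so $\Lambda(a)\ge ca^{5/2}$. Theorem 3(iii) completes the proof. □

## 3. Special cases and discussion

### 3.1. Application to MIG/MLN/Amoroso KDEs

We use the parametrizations in Examples 1–3 of IK.

**Example 1 (MIG and MLN kernels).** Let $w=1+y$ and $\varsigma^2=\log(1+1/w)$. The MIG kernel is a fixed mixture, over $i\in\{0,1\}$, of the reciprocal inverse Gaussian and inverse Gaussian densities
$$(2\pi u)^{-1/2}(w/u)^i\exp\{-(u-w)^2/(2u)\}.$$
The MLN kernel is a fixed mixture of the two log-normal densities with parameters $(\log w\pm\varsigma^2/2,\varsigma^2)$.

**Example 2 (Amoroso kernel).** For $\gamma>0$, let $\alpha=(y+\gamma)/\gamma^2$ and $w=(y+\gamma)\alpha^{1/\gamma}\Gamma(\alpha)/\Gamma(\alpha+1/\gamma)$. The kernel is
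$$p(u;y)=\frac{\gamma\alpha^\alpha}{w\Gamma(\alpha)}(u/w)^{\alpha\gamma-1}\exp\{-\alpha(u/w)^\gamma\}.$$
Here $\zeta_1=\gamma$, and $\gamma=1$ gives the gamma kernel.

**Lemma 6.** *The kernels in Examples 1 and 2 satisfy A1 and A2.*

### 3.2. Densities with zeros

For $d=1$, let $\mathcal Z_+=\{x_0>0:f(x_0)=0<f''(x_0)\}$. Let $\mathcal Z=\mathcal Z_+\cup\{0\}$ if $f(0)=0<f'(0)$, and $\mathcal Z=\mathcal Z_+$ otherwise. Define
$$c_*=\frac14\int_{\mathbb R}\Big\{1-(1+z^2)\int_{\mathbb R}\frac{\phi(t-z)}{1+t^2}\,dt\Big\}^2dz,$$
$$c_p=\zeta_1^2\int_0^\infty\Big\{1-(y+\zeta_1)\int_0^\infty\frac{p(u;y)}{u+\zeta_1}\,du\Big\}^2dy.$$

**Proposition 7.** *Assume A1–A4 with $d=1$. Suppose that $\mathcal Z$ is finite and that $f^2G^4$ is integrable outside every neighborhood of $\mathcal Z$.*

*(i) If $\mathcal Z_+\ne\emptyset$, then $0<c_*<\infty$ and*
$$MISE\sim c_*\beta^{5/2}\sum_{x_0\in\mathcal Z_+}x_0^{5/2}f''(x_0)^2+\mathcal V\,V_n.$$

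*(ii) If $\mathcal Z=\{0\}$, then $0<c_p<\infty$ and*
$$MISE\sim c_p\beta^3f'(0)^2+\mathcal V\,V_n.$$

The best orders under A4 are therefore $n^{-5/6}$ in case (i) and $n^{-6/7}$ in case (ii). They are attained at $\iota=1/3$ and $\iota=2/7$, respectively.

**Example 3.** Let $f(x)=te^{-t}/d$, where $t=\sum_jx_j$. On functions of $t$, the operator $L$ acts as $d\zeta_1\partial_t+(t/2)\partial_t^2$. Hence
$$G=\frac{(1-t)^2}t,\qquad\Lambda(a)\asymp a^{d+2},\qquad B=-d\zeta_1f\,\Big(\frac{1-d\zeta_1}{t^2}+\frac12\Big).$$

- For $d=1$ and the gamma kernel, $B\in L^2$, but the best rate is $n^{-6/7}$.
- For $d=2$ and the Amoroso kernel with $\gamma=1/2$, again $B\in L^2$. With $\iota=1/5$, the rate $n^{-4/5}$ predicted by (3) is attained, but (3) itself is false.
- For $d\ge3$, (3) holds for every kernel satisfying A1 and A2.

Thus the condition on $\Lambda$ cannot be dropped, and the conditions in Theorem 3(i) and (ii) differ.

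### 3.3. Discussion

All five densities in the simulations of IK satisfy A3 and the condition of Corollary 4. This includes their log-normal mixture, which vanishes at the origin and so lies outside their assumptions.

Our assumptions are not weaker in every respect. The decay in A3 is not needed for a truncated MISE. IK allow $\epsilon\propto\beta^{\iota_2}$ for any $\iota_2>1$, whereas A4 requires a smaller $\epsilon$ so that it remains negligible where $f$ is small. Assumption A2 also differs from their kernel bounds. The beta kernel on $[0,1]^d$ is not treated here.

## Appendix

### A.1. Local bounds

Throughout, $A$ denotes exponents that depend only on $d,q,\eta$ and may change between occurrences. The exponent $\ell$ may be taken arbitrarily large. For $a\in(0,1]$, put
$$\sigma_{a,j}(x)=\sqrt{a(x_j+a)},\qquad v_a=\prod_j\sigma_{a,j},\qquad\rho_a(x,s)=1+a^{-1/2}\max_j|\sqrt{s_j}-\sqrt{x_j}|.$$
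Products such as $\sigma_az$ are coordinatewise, and $\rho_a$ without arguments means $\rho_a(x,s)$. The function $\rho_a$ is symmetric and satisfies $\rho_a(x,t)\le\rho_a(x,s)\rho_a(s,t)$. Moreover,
$$\sigma_{a,j}(s)\le\rho_a\sigma_{a,j}(x),\qquad\langle s\rangle\le\rho_a^2\langle x\rangle,\qquad|s_j-x_j|\le2\rho_a^2\sigma_{a,j}(x).\tag{A.1}$$
In particular, $\int\rho_a^{-2d-1}ds\le Cv_a(x)$.

Let $F=C_0\langle x\rangle^{-q}$, and define
$$F_a=a^{2+\eta/2}F,\qquad D_a=\sum_{1\le|k|\le4}\sigma_a^k|\partial^kf|,\qquad H_a=f+D_a+F_a.$$
By A3, $H_a\le CF$. As $a$ runs from $0$ to $1$, the sum $D_a+F_a$ increases continuously and strictly from $0$ to at least $f$. Define $\tau=\tau(x)\in[0,1]$ by
$$D_\tau(x)+F_\tau(x)=f(x).$$

Let $T_x$ be the fourth-order Taylor polynomial of $f$ at $x$. By A3 and (A.1),
$$|\partial^k(f-T_x)(s)|\le C\rho_a^AF_a(x)(a\langle x\rangle)^{-|k|/2},\qquad|k|\le4.\tag{A.2}$$
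Since $\sigma_{a,j}^2(x)\le a\langle x\rangle$, this gives the upper bound in
$$c\rho_a^{-A}H_a(x)\le H_a(s)\le C\rho_a^AH_a(x).\tag{A.3}$$
The lower bound follows by symmetry.

We drop the index $a$ from $\sigma,v,\rho,D,H$ when $a=\beta$. Assumption A2(i),(ii) gives
$$K_x(s)\le C_\ell K_s(s)\rho^{-\ell},\qquad K_x(s)\le C_\ell v(x)^{-1}\rho^{-\ell}.\tag{A.4}$$

We need one fact about polynomials $Q$ of degree at most four. Write $|Q|$ for the sum of the absolute values of the coefficients.

**(P)** *For each bounded box and each $\varepsilon'>0$, there is $c>0$ such that, for all $Q$, the part of the box where $|Q(z)|<c|Q|$ has measure at most $\varepsilon'$.*

Otherwise, compactness of $\{|Q|=1\}$ would produce a nonzero polynomial vanishing on a set of positive measure.

**Lemma A.1.** *Let $g(x)=\int K_xf$. There is a constant $r_0$ such that*
$$cH(x)-CF_\beta(x)\le\int_{\{\rho\le r_0\}}K_x(s)f(s)\,ds\le g(x)\le CH(x).\tag{A.5}$$

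**Proof.** The last inequality follows from (A.3) and (A.4). Choose $r_0$ so that $K_x$ gives mass at least $1/2$ to $\{\rho\le r_0\}$. In the coordinates $s=x+\sigma(x)z$, this set lies in a fixed box, and the kernel has a uniformly bounded density. The polynomial $Q(z)=T_x(s)$ satisfies $|Q|\asymp f(x)+D(x)$. By (P),
$$\int_{\{\rho\le r_0\}}K_x|T_x|\ge c\{f(x)+D(x)\}.$$
Now use $f=|f|$ and (A.2). □

Fix a small $\delta>0$, and put
$$\mathcal R=\{x:H(x)\ge\beta^{2+\eta/4}F(x)\},\qquad\mathcal N_x=\{s:\rho(x,s)<n^\delta\}.$$
We choose $\delta$ so that $n^{A\delta}(\beta^{\eta/4}+V_n^{1/24})\to0$ for the finitely many exponents $A$ used below.

For $x\in\mathcal R$ and $s\in\mathcal N_x$, we have $F_\beta(s)/H(s)\le Cn^{A\delta}\beta^{\eta/4}\to0$. Write $g_\epsilon=g+\epsilon$. For such $x$ and $s$, (A.3) and (A.5) give
$$g(s)\asymp H(s),\qquad f(s)\le Cg(s),\qquad c\rho^{-A}\le\frac{g_\epsilon(x)}{g_\epsilon(s)}\le C\rho^A.\tag{A.6}$$
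For $x\in\mathcal R$, define
$$w_x(s)=K_x(s)\frac{g_\epsilon(x)}{g_\epsilon(s)}1_{\mathcal N_x}(s),\qquad m_\beta(x)=\int w_xf.\tag{A.7}$$
Set $m_\beta=0$ outside $\mathcal R$. By (A.4)–(A.6),
$$w_x(s)\le C_\ell v(x)^{-1}\rho^{-\ell},\qquad m_\beta(x)\asymp H(x)\qquad(x\in\mathcal R).\tag{A.8}$$

Let $m_\beta^0$ be $m_\beta$ with $\epsilon=0$. The integrands defining these two functions differ in absolute value by
$$K_x(s)\,\frac{f(s)}{g(s)}\,\frac{\epsilon|g(s)-g(x)|}{g(s)+\epsilon}\le CK_x(s)\rho^A\min\{\epsilon,H(x)\}.$$
Therefore
$$|m_\beta-m_\beta^0|\le C\min(\epsilon,F),\qquad\|m_\beta-m_\beta^0\|^2\le C\epsilon^{2-d/q}=o(\beta^4).\tag{A.9}$$

### A.2. The bias

Put $\kappa(x)=\max_j\beta/(x_j+\beta)$.

**Lemma A.2.** *Where $f>0$, we have $|B|\le Cf/\tau^2$. If $x\in\mathcal R$ and $\tau(x)>\beta$, then, with $h=\beta/\tau(x)$,*
$$|m_\beta^0(x)-f(x)-\beta^2B(x)|\le Cf(x)h^2\{h^{\eta/2}+\kappa(x)\}.$$

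**Proof.** Fix $x$ with $f(x)>0$, and rescale by $s=x+\sigma_\tau(x)z$. Let $\varphi(z)=f(s)/f(x)$. Then $\varphi(0)=1$ and $|\partial^k\varphi(0)|\le1$ for $|k|\le4$. The operator $\tau L$ becomes
$$\widetilde L=\sum_j\Big\{\zeta_1\omega_j\partial_{z_j}+\frac{\nu_j(z)}2\partial_{z_j}^2\Big\},\qquad\omega_j=\frac\tau{\sigma_{\tau,j}(x)},\qquad\nu_j(z)=\frac{x_j}{x_j+\tau}+\omega_jz_j,$$
where $\omega_j\le1$. Let $U=\widetilde L\varphi$, and let $\Pi$ be the second-order Taylor polynomial of $U/\varphi$ at $0$. The coefficients of $\Pi$ are uniformly bounded, and
$$B(x)=-f(x)\tau^{-2}\widetilde L\Pi(0).\tag{A.10}$$
This proves the first assertion.

Now let $x\in\mathcal R$ and $h<1$. Write $O_*(t)$ for a quantity bounded by $Ct\rho(x,s)^A$, and let $\varrho=h^{\eta/2}+\kappa(x)$. Since $\sigma_{\beta,j}\le h^{1/2}\sigma_{\tau,j}$, we have $z=O_*(h^{1/2})$. Also $F_\beta(x)\le h^{2+\eta/2}f(x)$. If $\varphi_4$ is the fourth-order Taylor polynomial of $\varphi$ at $0$, then (A.2) gives
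$$\partial^k(\varphi-\varphi_4)(z)=O_*(h^{(4+\eta-|k|)/2}),\qquad|k|\le4.$$
The polynomial $\widetilde L\varphi_4-\Pi\varphi_4$ has bounded coefficients and no terms of degree below three. Consequently,
$$U-\Pi\varphi=O_*(h^{1+\eta/2}),\qquad\partial^k\varphi(z)-\partial^k\varphi(0)=O_*(h^{\eta/2}).\tag{A.11}$$

By A1, the first four moments of $(t_j-s_j)/\sigma_{\tau,j}(x)$ under $K_s(t)\,dt$ are
$$h\zeta_1\omega_j,\qquad h\nu_j+h^2\zeta_2\omega_j^2+O_*(h^2\kappa),\qquad h^2\zeta_3\omega_j\nu_j+O_*(h^3),\qquad3h^2\nu_j^2+O_*(h^3).\tag{A.12}$$
Mixed moments are products of these. Apart from the first two marginal moments, each moment of order one to four thus equals $h^2$ times a bounded number independent of $z$, plus $O_*(h^{5/2})$.

Expand $f$ about $s$ in the integral $g(s)$. The remainder is $O(F_\beta(s))=f(x)O_*(h^{2+\eta/2})$. With (A.11), this gives
$$\Delta(z):=\frac{g(s)-f(s)}{f(x)}=hU(z)+h^2c_x+O_*(h^2\varrho),$$
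where $c_x$ is uniformly bounded and independent of $z$.

Set $r(z)=h\Pi(z)+h^2\{c_x-U(0)^2\}$. Both $r$ and $\Delta$ equal $hU(0)+O_*(h^{3/2})$. By (A.11),
$$\Delta-r(\varphi+\Delta)=O_*(h^2\varrho).$$
On $\mathcal N_x$, (A.6) gives $\varphi+\Delta=g(s)/f(x)\ge c\rho^{-A}$. Dividing, we find $f(s)/g(s)=1-r(z)+O_*(h^2\varrho)$. Subtracting the same identity at $s=x$ removes the constant $c_x$:
$$\frac{f(s)}{g(s)}-\frac{f(x)}{g(x)}=-h\{\Pi(z)-\Pi(0)\}+O_*(h^2\varrho).$$

Integrate against $K_x$ over $\mathcal N_x$. For the constant and polynomial terms, extending the integral to $\mathcal S$ costs $O(n^{-\delta\ell})$. This is $O(h^3)$ for large $\ell$, since $h\ge\beta$. By (A.12) at $s=x$,
$$\frac{m_\beta^0(x)-f(x)}{g(x)}=-h^2\widetilde L\Pi(0)+O(h^2\varrho).$$
Finally, use $g(x)=f(x)\{1+O(h)\}$ and (A.10). □

The next lemma shows that, after integration, the first derivatives of $f$ control the higher ones.

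**Lemma A.3.** *For $\beta\le a\le1$,*
$$\int_{\{\tau\le a\}}H_a^2\le C\{a^{4+\eta}+\Lambda(Ca)\},\qquad\int_{\{\tau\le a\}}\kappa^2H_a^2\le C\frac\beta a\{a^{4+\eta}+\Lambda(Ca)\}.$$

**Proof.** Let $\mathcal I_a(x)=\{x+\sigma_a(x)z:z\in[1,2]^d\}$. On this box $\rho_a\le3$. We claim that $\tau(x)\le a$ implies
$$H_a^2(x)\le\frac C{v_a(x)}\int_{\mathcal I_a(x)}\big(F_a^2+f^21_{\{CaG>1\}}\big)\,ds.\tag{A.13}$$

At such a point, $H_a\le2(D_a+F_a)$. Let $M_1$ be a large constant. If $D_a(x)\le M_1F_a(x)$, the term $F_a^2$ suffices.

Otherwise, $H_a(x)\asymp D_a(x)$. The polynomial $Q(z)=T_x(x+\sigma_a(x)z)$ then satisfies $|Q|\asymp|\partial_jQ|\asymp H_a(x)$ for some $j$, with constants independent of $M_1$. Apply (P) to $Q$ and $\partial_jQ$, and then use (A.2) with $M_1$ large. On at least half of the box,
$$f(s)\asymp H_a(x),\qquad\sigma_{a,j}(x)|\partial_jf(s)|\ge cH_a(x).$$
Since $as_j\ge\sigma_{a,j}^2(x)$ on the box, these points satisfy $aG(s)\ge c$. This proves (A.13).

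Integrate (A.13) over $x$ and use Fubini's theorem. For fixed $s$, the relevant $x$ lie in a box with sides $C\sigma_{a,j}(s)$, and $v_a(x)\asymp v_a(s)$. This gives the first bound. The average of $\kappa^2$ over that box is at most $C\beta/a$, because $\int_0^\infty\beta^2(t+\beta)^{-2}dt=\beta$ and $\sigma_{a,j}\ge a$. This gives the second bound. □

**Proof of Proposition 1.** (i) For large $n$, the point lies in $\mathcal R\cap\{\tau>\beta\}$. Apply Lemma A.2 and (A.9), noting that $\epsilon=o(\beta^2)$.

(ii) By (A.9), we may replace $m_\beta$ by $m_\beta^0$. Outside $\mathcal R$, the function inside the norm is bounded by $Cf\le C\beta^{2+\eta/4}F$, which contributes $o(\beta^4)$. On $\mathcal R\cap\{\tau\le\beta\}$, it is bounded by $CH$.

Let $a$ run over the numbers $1,1/2,1/4,\dots$ that are at least $\beta$. On $\mathcal R\cap\{\max(\beta,a/2)<\tau\le a\}$, Lemma A.2 bounds the square of the function by
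$$CH_a^2(\beta/a)^4\{(\beta/a)^\eta+\kappa^2\}.$$
Apply Lemma A.3, using the smallest $a$ for the set $\{\tau\le\beta\}$. The integral over $\mathcal R$ is at most
$$C\sum_a(\beta/a)^{4+\eta}\{a^{4+\eta}+\Lambda(Ca)\}\le C\beta^{4+\eta}\log(1/\beta)+C\Phi_{4+\eta}(\beta).$$
The last step uses $\sum_a(\beta/a)^r1_{\{CaG>1\}}\le C_r\min(1,\beta G)^r$.

(iii) By $|B|\le Cf/\tau^2$ and the same partition, the left side is at most
$$C\sum_a(\beta/a)^4\{a^{4+\eta}+\Lambda(Ca)\}\le C\{\beta^4+\Phi_4(\beta)\}.$$

(iv) Outside $\mathcal R$, we have $m_\beta=0$. On $\mathcal R$, (A.8) gives $m_\beta\ge cD\ge c\sqrt{\beta G}\,f$. This is at least $2f$ when $\beta G>M$ and $M$ is large. □

### A.3. The stochastic error

Let $\mathbb P_n$ be the empirical distribution and $\mathbb P$ the distribution of $X_1$. In this subsection $H$ and $v$ are evaluated at $x$ unless another argument is shown. For $r\ge1$, let $\widetilde f^{[r]}(x)$ be the sum of those terms in (2) for which $\rho(x,X_i)\ge r$. Thus $\widetilde f^{[1]}=\widetilde f_{\beta,JLN}$.

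**Lemma A.4.** *For all $x\in\mathcal S$ and $r\ge1$,*
$$E\{\widetilde f^{[r]}(x)\}^2\le C_\ell\,r^{-\ell}(\log n)^{2d}\Big(H^2+\frac H{nv}\Big).$$

**Proof.** Since $(b+\epsilon)/(b'+\epsilon)\le1+b/b'$ for $b\ge0$ and $b'>0$,
$$\widetilde f^{[r]}(x)\le\mathbb P_n[K_x1_{\{\rho\ge r\}}]+\widetilde f_\beta(x)\,Y,\qquad Y=\sum_{i:\rho(x,X_i)\ge r}\frac{K_x(X_i)}{n\widetilde f_\beta(X_i)}.$$
By (A.3) and (A.4), the first term satisfies the required bound, and $E\widetilde f_\beta^2(x)\le C\{H^2+H/(nv)\}$.

Cut $[1/n,\infty)$ at the points $2^i/n$ and $i^2$, $i\ge1$. Form products of the resulting intervals and scale them by $\beta$; call these sets cells. If $X_i$ and $X_l$ lie in the same cell $\mathcal C$, then $K_{X_i}(X_l)\ge cK_{X_l}(X_l)$ by A2(iii). Hence
$$\sum_{X_i\in\mathcal C}\frac{K_{X_i}(X_i)}{n\widetilde f_\beta(X_i)}\le C.$$
By (A.4), the cell contributes at most $C_\ell r^{-\ell}\sup_{s\in\mathcal C}\rho^{-d-1}$ to $Y$. Each unit lattice cube in the coordinates $\sqrt{s_j/\beta}$ contains at most $C(\log n)^d$ cells.

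For an observation lying in no cell, use $n\widetilde f_\beta(X_i)\ge K_{X_i}(X_i)$. Altogether,
$$Y\le C_\ell r^{-\ell}\{(\log n)^d+Z\},\qquad Z=\sum_{i=1}^n\rho(x,X_i)^{-\ell}1_{\{\min_jX_{ij}<\beta/n\}}.$$

Since $\sigma_j\ge\beta$, the set $\{s:\rho\le t,\ \min_js_j<\beta/n\}$ has measure at most $Ct^{2d}v/n$. For large $\ell$, it follows that
$$EZ\le CHv\le C\langle x\rangle^{d/2-q}\le C.$$
The summands of $Z$ are independent and lie in $[0,1]$, so $E(2+Z)^2\le C$. Bounding the summands with indices $i$ and $l$ by one gives
$$E[K_x(X_i)K_x(X_l)Z^2]\le E[K_x(X_i)K_x(X_l)]\,E(2+Z)^2.$$
Thus $E[\widetilde f_\beta^2(x)Z^2]\le CE\widetilde f_\beta^2(x)$, and the lemma follows. □

**Proof of Proposition 2.** Put $N=nvH$ and $\mathcal R'=\{x\in\mathcal R:N\ge V_n^{-1/4}\}$. We have $(nv)^{-1}\le V_n\prod_jx_j^{-1/2}$. Since $q>d/2$, the functions $F^2$, $F\prod_jx_j^{-1/2}$ and $F^{1/2}\prod_jx_j^{-3/4}$ are integrable.

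*Step 1: outside $\mathcal R'$.* Set $W_n=0$ there. Lemma A.4 and $m_\beta\le CH$ give
$$Ee_n^2(x)\le C(\log n)^{2d}\{H^2+H/(nv)\}.$$
The integral of $H^2+H/(nv)$ over the complement of $\mathcal R$ is $O(\beta^{4+\eta/2}+\beta^2V_n)$. Where $N<V_n^{-1/4}$,
$$H^2+\frac H{nv}=(N+1)N^{1/2}\frac{H^{1/2}}{(nv)^{3/2}}\le CV_n^{9/8}F^{1/2}\prod_jx_j^{-3/4}.$$
Both $\beta$ and $V_n$ are negative powers of $n$, so the total contribution is $o(\beta^4+V_n)$. This step replaces the condition $n\beta^d\to\infty$.

*Step 2: concentration on $\mathcal R'$.* By Lemma A.4, the term $\widetilde f^{[n^\delta]}$ is negligible, both after integration and at fixed points. The rest of the estimator is
$$\Theta=\mathbb P_n\Big[w_x(\cdot)\frac{1+\xi(x)}{1+\xi(\cdot)}\Big],\qquad\xi(s)=\frac{\widetilde f_\beta(s)-g(s)}{g_\epsilon(s)}.$$
For $s\in\mathcal N_x$, (A.6) and the choice of $\delta$ give $nv(s)g_\epsilon(s)\ge cn^{-A\delta}N\ge N^{5/6}$. Hence each centered summand of $\xi(s)$ is bounded by $CN^{-5/6}$, and so is the sum of their variances. Conditioning on $X_i=s$ changes just one summand.

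Let $\Omega$ be the event that $|\xi|\le N^{-1/3}$ at $x$ and at every $X_i\in\mathcal N_x$. Bernstein's inequality, applied conditionally on each $X_i$, and a union bound give
$$\Pr(\Omega^c)\le Cn\exp(-cN^{1/6}).\tag{A.14}$$

*Step 3: linearization on $\mathcal R'$.* Let $J(s,t)=w_x(s)K_s(t)/g_\epsilon(s)$ for $s\in\mathcal N_x$, and $J=0$ otherwise. Define
$$\psi_x(t)=w_x(t)+\frac{m_\beta(x)}{g_\epsilon(x)}K_x(t)-\int J(s,t)f(s)\,ds,\qquad W_n(x)=(\mathbb P_n-\mathbb P)\psi_x.$$
From (A.4), (A.6), (A.8) and $\rho(x,t)\le\rho(x,s)\rho(s,t)$, we obtain
$$|\psi_x(t)|\le C_\ell v^{-1}\rho(x,t)^{-\ell},\qquad EW_n^2(x)\le\frac{CH}{nv}.\tag{A.15}$$
On $\Omega$,
$$\Theta-m_\beta-W_n=\xi(x)(\mathbb P_n-\mathbb P)w_x-(\mathbb P_n-\mathbb P)(w_x\xi)+O(N^{-2/3})\,\mathbb P_nw_x.$$
The first and third terms have second moments on $\Omega$ at most $CH^2N^{-5/3}$ and $CH^2N^{-4/3}$, respectively.

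Up to sign, the middle term is $n^{-2}\sum_{i,l}\bar J(X_i,X_l)$, where $\bar J$ is $J$ centered in both arguments. Separating the diagonal, its second moment is at most
$$Cn^{-2}\big[EJ^2(X_1,X_2)+\{EJ(X_1,X_1)\}^2+n^{-1}EJ^2(X_1,X_1)\big].$$
We have $0\le J(s,t)\le C_\ell\rho(x,s)^{-\ell}/(v^2H)$ and $EJ(X_1,X_2)\le m_\beta(x)\le CH$. The three terms in brackets are therefore at most $Cv^{-2}$, $Cv^{-2}$ and $Cv^{-2}N^{-1}$. So this second moment is at most $CH^2N^{-2}$.

By (A.4), $K_x(X_i)/\{n\widetilde f_\beta(X_i)\}\le C$, and so $|\Theta-m_\beta-W_n|\le Cn/v$ almost surely. Since $N$ exceeds a positive power of $n$, (A.14) shows that $\Omega^c$ contributes at most $C(nv)^{-2}=CH^2N^{-2}$. Hence
$$E(\Theta-m_\beta-W_n)^2\le CN^{-1/3}\frac H{nv}\le CV_n^{13/12}F\prod_jx_j^{-1/2}.$$
A fixed interior point with $f(x)>0$ belongs to $\mathcal R'$ for large $n$. Both assertions about $e_n$ follow.

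*Step 4: the variance.* Fix such a point. For $s=x+\sigma z'$ and $t=x+\sigma z$, with $z,z'$ fixed, both $f(s)$ and $g_\epsilon(s)$ tend to $f(x)$. By A2(iv), $vK_s(t)\to\phi(z-z')$. Dominated convergence, justified by (A.1), (A.6), (A.8) and (A.15), gives $m_\beta(x)\to f(x)$ and
$$v\psi_x(x+\sigma z)\to(2\phi-\phi*\phi)(z).$$
It also gives
$$nv\,EW_n^2(x)\to f(x)\int_{\mathbb R^d}(2\phi-\phi*\phi)^2=\frac{\lambda_df(x)}{(2\sqrt\pi)^d}.$$
At an interior point with $f(x)=0$, we have $H\to0$, so $EW_n^2(x)=o(V_n)$ by (A.15). Finally, $V_n^{-1}EW_n^2(x)\le CF\prod_jx_j^{-1/2}$, and dominated convergence gives the integrated formula. □

### A.4. Proofs for Section 3

**Proof of Lemma 6.** Section 3.1 of IK records the moment expansions in A1 and the Gaussian limit A2(iv) for these kernels. It remains to check A2(i)–(iii). These properties are preserved by fixed mixtures, so we consider single components. Let $\mathcal D$ be the set of pairs $(u,y)$ in A2(iii); it contains the diagonal.

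In Example 1, each component is of exact order $u^{-1/2}(w/u)^ie^{-I(u,w)}$ with $i\in\{0,1\}$, where
$$I(u,w)=\frac{(u-w)^2}{2u}\qquad\text{or}\qquad I(u,w)=\frac{\log^2(u/w)}{2\log(1+1/w)}.$$
Both functions have the following properties.

- (a) $I(u,w)\ge\frac12\log^2(1+|\sqrt u-\sqrt w|)$. In the second case, use $1/\log(1+1/w)\ge w$, the inequality $|\log t|\ge\log(1+|t-1|)$, and concavity of the logarithm.
- (b) If $u\le1$, then $I(u,w)\ge I(u,1)+I(1,w)$. This follows by expanding the square, since $u\le1\le w$.
- (c) On $\mathcal D$, we have $I(u,w)\le C$ for $u\ge1$, because $|u-w|\le C\sqrt u$ and $w\asymp u$. For $u\le1$, we have $I(u,w)\le I(u,1)+C$ on $\mathcal D$, because $y\le2u$ and $u\log^2u$ is bounded.

On $\mathcal D$, the component is thus of exact order $u^{-1/2}$ for $u\ge1$. For $u\le1$ it is of exact order $u^{-1/2-i}e^{-I(u,1)}$, which is bounded. This proves A2(i),(iii). Properties (a) and (b) then give A2(ii).

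In Example 2, Stirling's formula gives $w=y+O(1)$, $w\asymp1+y$, and
$$p(u;y)\asymp w^{-1/2}e^{-I},\qquad I=\frac{t^\gamma}\gamma+\frac y{\gamma^2}(t^\gamma-1-\gamma\log t),\qquad t=\frac uw.$$
On $\mathcal D$, we have $I\le C$. Indeed, for $u\le1$ use $y\le2u$ and $t\asymp u$; for $u\ge1$ use $t\asymp1$ and $|t-1|\le Cu^{-1/2}$. So $p(u;y)\asymp(1+u)^{-1/2}$ on $\mathcal D$, which proves A2(i),(iii).

For $t\le4$, we have $I\ge cw(t-1)^2-C$. For $t>4$, we have $I\ge c(t^\gamma+w)\ge cu^{\min(\gamma,1)/2}$. In both cases $I\ge c|\sqrt u-\sqrt y|^{\min(\gamma,1)}-C$, which gives A2(ii). □

**Proof of Proposition 7.** By (5) and (A.9), it suffices to evaluate $\|m_\beta^0-f\|^2$. The complement of $\mathcal R$ contributes $o(\beta^4)$. On $\mathcal R$, Lemma A.2 and (A.8) give
$$|m_\beta^0-f|\le CH\min(1,\beta/\tau)^2.\tag{A.16}$$

Fix a small neighborhood $\mathcal U$ of $\mathcal Z$. For $a$ below some $a_0$ and $x\notin\mathcal U$, the interval $\mathcal I_a(x)$ avoids a smaller neighborhood $\mathcal U'$. Sum (A.13) over dyadic $a$, as in the proof of Proposition 1(iii), and use $H_a\le CF$ for $a\ge a_0$. The integral of $(m_\beta^0-f)^2$ outside $\mathcal U$ is then at most
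$$C\beta^4\Big(1+\int_{\mathcal S\setminus\mathcal U'}f^2G^4\Big)=O(\beta^4).$$

Near $x_0\in\mathcal Z_+$, we have $H\asymp\beta+(x-x_0)^2$ and $\tau\ge c(x-x_0)^2$. In particular, a fixed neighborhood of $x_0$ lies in $\mathcal R$. Put $x=x_0+\sqrt{\beta x_0}\,z$ and $b_0=x_0f''(x_0)/2$. Then $f(x)/\beta\to b_0z^2$ and $g(x)/\beta\to b_0(1+z^2)$. By A2(iv), (A.4) and (A.6),
$$\frac{m_\beta^0(x)-f(x)}\beta\to b_0\Big\{(1+z^2)\int_{\mathbb R}\frac{t^2\phi(t-z)}{1+t^2}\,dt-z^2\Big\}.$$
By (A.16), the left side is bounded in absolute value by $C/(1+z^2)$. Dominated convergence shows that $c_*$ is finite and that this neighborhood contributes $\{c_*x_0^{5/2}f''(x_0)^2+o(1)\}\beta^{5/2}$.

If $0\in\mathcal Z$, then $H\asymp x+\beta$ and $\tau\ge cx$ near $0$. Put $x=\beta y$. Then $f(x)/\beta\to f'(0)y$ and $g(x)/\beta\to f'(0)(y+\zeta_1)$, so
$$\frac{m_\beta^0(x)-f(x)}\beta\to f'(0)\Big\{(y+\zeta_1)\int_0^\infty\frac{u\,p(u;y)}{u+\zeta_1}\,du-y\Big\}.$$
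The bound from (A.16) is now $C/(1+y)$. Hence $c_p$ is finite, and the contribution is $\{c_pf'(0)^2+o(1)\}\beta^3$.

Finally, $\Lambda(a)\ge ca^{5/2}$ in case (i) and $\Lambda(a)\ge ca^3$ in case (ii). By (6), the respective constants are positive. □

## References

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Devroye, L. P. and Wagner, T. J. (1980) "Distribution-free consistency results in nonparametric discrimination and regression function estimation", *The Annals of Statistics*, 8, 231–239.

Fefferman, C. and Phong, D. H. (1978) "On positivity of pseudo-differential operators", *Proceedings of the National Academy of Sciences*, 75, 4673–4674.

Funke, B. and Kawka, R. (2015) "Nonparametric density estimation for multivariate bounded data using two non-negative multiplicative bias correction methods", *Computational Statistics and Data Analysis*, 92, 148–162.

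Glaeser, G. (1963) "Racine carrée d'une fonction différentiable", *Annales de l'Institut Fourier*, 13, 203–210.

Hirukawa, M. (2010) "Nonparametric multiplicative bias correction for kernel-type density estimation on the unit interval", *Computational Statistics and Data Analysis*, 54, 473–495.

Hirukawa, M. and Sakudo, M. (2014) "Nonnegative bias reduction methods for density estimation using asymmetric kernels", *Computational Statistics and Data Analysis*, 75, 112–123.

Igarashi, G. and Kakizawa, Y. (2015) "Bias corrections for some asymmetric kernel estimators", *Journal of Statistical Planning and Inference*, 159, 37–63.

Igarashi, G. and Kakizawa, Y. (2018) "Multiplicative bias correction for asymmetric kernel density estimators revisited", Discussion Paper No. 1355, Department of Policy and Planning Sciences, University of Tsukuba. A journal version appeared in *Computational Statistics and Data Analysis*, 141 (2020); our comparisons refer to the discussion paper.

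Igarashi, G. and Kakizawa, Y. (2020) "Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval", *Journal of Nonparametric Statistics*, 32, 617–647.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995) "A simple bias reduction method for density estimation", *Biometrika*, 82, 327–338.

Kerkyacharian, G. and Picard, D. (2002) "Minimax or maxisets?", *Bernoulli*, 8, 219–253.

Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

Schucany, W. R. and Sommers, J. P. (1977) "Improvement of kernel type density estimators", *Journal of the American Statistical Association*, 72, 420–423.

Terrell, G. R. and Scott, D. W. (1980) "On improving convergence rates for nonnegative kernel density estimators", *The Annals of Statistics*, 8, 1160–1163.
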